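# A viscosity scheme with averaged normals for semistrictly quasiconvex equilibrium problems and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We approximate common solutions of an equilibrium problem and of the fixed point problems for a strict pseudo-contraction and a compact-valued nonexpansive mapping in a Hilbert space. Common solutions are assumed to exist and to be endpoints of the multivalued mapping. Vahidi, Latif and Eslamian treated monotone Lipschitz-type bifunctions that are convex in the second variable. We prove strong convergence to the viscosity solution for bifunctions that are only pseudomonotone, separately norm continuous, and semistrictly quasiconvex in the second variable. These properties must hold on a convex set whose interior meets the feasible set. No Lipschitz-type condition, uniform continuity or weak continuity of the bifunction is needed. Each iteration uses one normal vector and two projections, with fixed memory and no line search. Quasimonotone bifunctions are also covered, with Minty solutions in place of solutions, under a restriction on their trivial solutions. A second scheme needs no interior point. It keeps monotonicity and the Lipschitz-type condition, and replaces convexity by quasiconvexity with a uniform descent condition.

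**MSC:** 47H10; 47J25; 65K15; 90C26

**Keywords:** Ky Fan inequality; quasiconvex bifunction; quasimonotone operator; strict pseudo-contraction; multivalued nonexpansive mapping

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Following Browder and Petryshyn [1], we call $S:C\to C$ a $\kappa$-strict pseudo-contraction, where $0\le\kappa<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2,\quad\forall x,y\in C.$$
Let $K(C)$ be the family of nonempty compact subsets of $C$. A mapping $T:C\to K(C)$ is nonexpansive if the Hausdorff distance between $Tx$ and $Ty$ never exceeds $\|x-y\|$. We write $F(S)=\{x:Sx=x\}$ and $F(T)=\{x:x\in Tx\}$. A point $p$ with $Tp=\{p\}$ is an endpoint of $T$.

All bifunctions below are real-valued and satisfy $f(x,x)=0$. The solution set of the equilibrium problem, or Ky Fan inequality, and the set of its Minty solutions are
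$$\mathrm{Sol}(f,C)=\{p\in C:f(p,y)\ge0\ \ \forall y\in C\},\qquad M(f,C)=\{p\in C:f(y,p)\le0\ \ \forall y\in C\}.$$

**Definition 1.1** On a convex set $D$, a bifunction $f$ is

(a) monotone if $f(x,y)+f(y,x)\le0$;

(b) pseudomonotone if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(c) quasimonotone if $f(x,y)>0$ implies $f(y,x)\le0$;

(d) of Lipschitz type, with constants $c_1,c_2>0$, if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

Here $x,y,z$ range over $D$. A function $\varphi:D\to\mathbb R$ is quasiconvex if its sublevel sets are convex. It is semistrictly quasiconvex if, in addition, $\varphi(x)<\varphi(y)$ implies $\varphi<\varphi(y)$ on the open segment between $x$ and $y$.

Convex functions, their strictly increasing transforms, and their quotients by positive affine functions are semistrictly quasiconvex.

Every scheme in this paper starts from $x_0\in C$, computes a point $z_n\in C$ from $x_n$, and then sets
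$$y_n=\alpha_nz_n+\beta_nu_n+\gamma_nSz_n,\qquad x_{n+1}=\vartheta_nh(x_n)+(1-\vartheta_n)y_n,\tag{1}$$
with an arbitrary $u_n\in Tz_n$. We use the following conditions.

(H1) $T:C\to K(C)$ is nonexpansive, $S:C\to C$ is a $\kappa$-strict pseudo-contraction, and $h:C\to C$ is a contraction with constant $k<1$.

(H2) $\vartheta_n\in(0,1)$, $\vartheta_n\to0$ and $\sum_n\vartheta_n=\infty$.

(H3) $\alpha_n+\beta_n+\gamma_n=1$, $\inf_n\alpha_n>\kappa$, $\inf_n\beta_n>0$ and $\inf_n\gamma_n>0$.

Building on the extragradient methods of [2, 3], Vahidi, Latif and Eslamian obtained the following result.

**Theorem 1.2** ([4, Theorem 3.1]) *Assume* (H1)–(H3). *Let $f$ be monotone, continuous and of Lipschitz type on $C$, with each $f(x,\cdot)$ convex and subdifferentiable. Suppose that $\mathcal F=F(T)\cap F(S)\cap\mathrm{Sol}(f,C)$ is nonempty and consists of endpoints of $T$. Let $\lambda_n\in[a,b]\subset(0,1/\max\{2c_1,2c_2\})$, and let $\{x_n\}$ be generated by* (1) *with*
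$$\begin{cases}w_n=\arg\min\{\lambda_nf(x_n,w)+\frac12\|w-x_n\|^2:w\in C\},\\ z_n=\arg\min\{\lambda_nf(w_n,z)+\frac12\|z-x_n\|^2:z\in C\}.\end{cases}\tag{2}$$
*Then $\{x_n\}$ converges strongly to the point $q\in\mathcal F$ satisfying*
$$\langle q-hq,x-q\rangle\ge0,\quad\forall x\in\mathcal F.\tag{3}$$

We have stated the theorem in the form supported by its proof. The printed version allows closed bounded values of $T$, and it bounds neither $\beta_n$ nor $\alpha_n-\kappa$ away from zero. The proof uses compact values and both bounds. Example 3.7 shows that the statement fails for closed bounded values.

Later work weakens the assumptions on $f$ in several ways.

- Pseudomonotone bifunctions are treated in [5, 6], and a line search replaces the Lipschitz-type condition in [5]. Shrinking projection methods need only the existence of a Minty solution [7]. These results retain convexity and impose weak continuity conditions on $f$.
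- For pseudomonotone and quasimonotone variational inequalities in Hilbert spaces, [8–10] assume a Lipschitz operator with a weak continuity property. The quasimonotone results also restrict its zeros.
- Fan's existence theorem [11] requires only quasiconvexity of $f(x,\cdot)$, and algorithms for this case have been developed in Euclidean spaces. Yen and Muu use normal subgradients [12, 13]; the method of [13] has a line search and replaces monotonicity by the existence of a Minty solution. The proximal methods of [14, 15] assume strong quasiconvexity.

In this paper, we remove convexity, the Lipschitz-type condition and weak continuity together, in an arbitrary Hilbert space. Theorem 3.1 gives the conclusion of Theorem 1.2 for a pseudomonotone, separately continuous bifunction that is semistrictly quasiconvex in its second variable. It also gives convergence to a Minty solution for quasimonotone bifunctions satisfying condition (A3) below. We know of no earlier strong convergence theorem under these assumptions.

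Theorem 3.1 requires the assumptions on $f$ to hold on a convex set $D\supset C$ whose interior meets $C$. This is no restriction in finite dimensions, or when $C$ has an interior point. For general $C$, Theorem 3.4 treats a class of quasiconvex Lipschitz-type bifunctions that strictly contains the class in Theorem 1.2. Both theorems change step (2), and Example 3.5 shows that a change is necessary.

Several ingredients are classical. Normals to sublevel sets are a standard tool in quasiconvex problems [12, 16]. Konnov [17] builds separating hyperplanes by an inner averaging procedure. Aggregation and running averages of subgradients appear in the work of Kiwiel [18] and Ruszczyński [19]. Projection onto the intersection of $C$ with a half-space is used by Solodov and Svaiter [20], and projection onto sublevel sets of $f$ by Iusem and Sosa [21]. We combine these ideas with a uniform boundedness argument that replaces weak continuity (Lemma 2.4), and with a form of Maingé's argument [22] that controls the whole past of the iteration (Lemma 2.5).

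## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $\mathrm{Proj}_Z$ for the metric projection onto a nonempty closed convex set $Z$. If $z=\mathrm{Proj}_Zx$ and $p\in Z$, then
$$\langle x-z,p-z\rangle\le0,\qquad\|z-p\|^2\le\|x-p\|^2-\|x-z\|^2.\tag{4}$$

**Lemma 2.1** ([23, 24]) *Under* (H1), *the set $F(S)$ is closed and convex. Let $z_j\in C$ and $z_j\rightharpoonup z$. If $\|z_j-Sz_j\|\to0$, then $z\in F(S)$. If $\operatorname{dist}(z_j,Tz_j)\to0$, then $z\in F(T)$.*

Our assumptions on the bifunction are the following.

(A1) $D$ is convex, $C\subset D$, $C\cap\operatorname{int}D\ne\emptyset$, and $f:D\times D\to\mathbb R$ is quasimonotone.

(A2) $f$ is norm continuous in each variable separately, and $f(x,\cdot)$ is semistrictly quasiconvex for every $x\in D$.

In finite dimensions one may take $D=C$ and work in the affine hull of $C$. We abbreviate $M(f,C)$ to $M$.

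**Definition 2.2** A point $v\in C$ is a *trivial solution* if $f(v,y)\ge0$ for all $y\in D$. A pair $(v,g)\in C\times H$ is a *cut* if either $v\in M$ and $g=0$, or $\|g\|=1$ and
$$\langle g,y-v\rangle\le0\quad\text{for all }y\in D\text{ with }f(v,y)\le0.$$

For example, a nonzero gradient of $f(v,\cdot)$ at $v$ gives a cut after normalization. In the convex case, so does a nonzero subgradient. Our last assumption serves only to make cuts available.

(A3) The set of trivial solutions outside $M$ has empty interior relative to $C$.

**Lemma 2.3** *Assume* (A1) *and* (A2).

(a) *$M$ is closed and convex, and $M\subset\mathrm{Sol}(f,C)$. Every cut $(v,g)$ satisfies $\langle g,p-v\rangle\le0$ for all $p\in M$.*

(b) *There is a cut at each $v\in C$ that is not a trivial solution. Under* (A3), *the points that carry a cut are dense in $C$.*

(c) *If $f$ is pseudomonotone, then $M=\mathrm{Sol}(f,C)$, condition* (A3) *holds, and every point of $C$ carries a cut.*

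*Proof* By semistrict quasiconvexity,
$$f(v,a)<0,\quad f(v,b)\le0\quad\Longrightarrow\quad f(v,ta+(1-t)b)<0\quad(0<t\le1).\tag{5}$$

(a) The set $M$ is an intersection of closed convex sets. Suppose that $p\in M$, $y\in C$ and $f(p,y)<0$. For small $t>0$, the point $v=ty+(1-t)p$ satisfies $f(v,y)<0$ and $f(v,p)\le0$. Then (5) gives $f(v,v)<0$, a contradiction. The assertion about cuts follows from the definition of $M$.

(b) The set $P=\{y\in D:f(v,y)<0\}$ is nonempty, convex and relatively open in $D$. It has an interior point, because $\operatorname{int}D$ is dense in $D$. Since $v\notin P$, there is a unit vector $g$ with $\langle g,y-v\rangle\le0$ on $P$. By (5), the closure of $P$ contains $\{y\in D:f(v,y)\le0\}$, so $(v,g)$ is a cut. Points of $M$ carry the zero cut, and density follows from (A3).

(c) Pseudomonotonicity gives $\mathrm{Sol}(f,C)\subset M$. In particular, every trivial solution lies in $M$. Now apply (a) and (b). □

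**Lemma 2.4** *Assume* (A1) *and* (A2), *and let $\bar x\in C\setminus M$. There is $y\in C$ such that every sequence of cuts $(v_j,g_j)$ with $v_j\rightharpoonup\bar x$ satisfies*
$$\liminf_{j\to\infty}\langle g_j,v_j-y\rangle>0.$$

*Proof* Take $y\in C$ with $f(y,\bar x)>0$. Moving $y$ slightly towards a point of $C\cap\operatorname{int}D$, we may assume that $y\in\operatorname{int}D$. Choose $\rho>0$ such that $y+e\in D$ and $f(y+e,\bar x)>0$ whenever $\|e\|\le\rho$.

Fix such an $e$. The set $\{x\in C:f(y+e,x)\le0\}$ is closed and convex, hence weakly closed, and it does not contain $\bar x$. Therefore $f(y+e,v_j)>0$ for all large $j$. By quasimonotonicity, $f(v_j,y+e)\le0$ for these $j$.

Put $t_j=\langle g_j,v_j-y\rangle$. The case $e=0$ shows that, after discarding finitely many terms, $v_j\notin M$, $\|g_j\|=1$ and $t_j\ge0$. Using $e$ and $-e$, we obtain
$$|\langle g_j,e\rangle|\le t_j\quad\text{for all }j\ge j(e).$$
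Thus the sequence $g_j/(t_j+1/j)$ is weakly bounded. By the uniform boundedness principle it is norm bounded. Since $\|g_j\|=1$, we conclude that $\liminf_jt_j>0$. □

The next lemma deals with step (1). Its estimates (7) and (9) are standard; compare [4]. The choice of indices combines Maingé's argument [22] with the idea of F. Riesz's rising sun lemma.

**Lemma 2.5** *Assume* (H1)–(H3). *Let $Z\subset C_n\subset C$ be closed convex sets, and suppose that $\mathcal F=F(T)\cap F(S)\cap Z$ is nonempty and consists of endpoints of $T$. Let $\{x_n\}$ be generated by* (1) *with $z_n=\mathrm{Proj}_{C_n}x_n$. Then $\{x_n\}$ is bounded.*

*Call an infinite set $N$ of indices slow if there is a constant $R$ such that*
$$\sum_{i=m}^n\bigl(\|x_i-z_i\|^2+\|x_{i+1}-x_i\|^2\bigr)\le R\sum_{i=m}^n\vartheta_i\qquad(n\in N,\ 0\le m\le n).\tag{6}$$
*Suppose that, for every slow set $N$, all weak cluster points of $\{x_n\}_{n\in N}$ lie in $Z$. Then $\{x_n\}$ converges strongly to the unique solution $q\in\mathcal F$ of* (3).

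*Proof* A point $p\in C$ is an endpoint of $T$ exactly when $\|u-p\|\le\|x-p\|$ for all $x\in C$ and $u\in Tx$. Each of these inequalities defines a closed convex set of points $p$. Hence $\mathcal F$ is closed and convex. By (4), the unique solution $q$ of (3) is the fixed point of the contraction $\mathrm{Proj}_{\mathcal F}\circ h$.

Put
$$s_n=\|x_n-q\|^2,\qquad\Delta_n=\|x_n-z_n\|^2+\|u_n-z_n\|^2+\|Sz_n-z_n\|^2.$$
We have $\|u_n-q\|\le\|z_n-q\|$ and $\|Sz_n-q\|^2\le\|z_n-q\|^2+\kappa\|Sz_n-z_n\|^2$. Expanding the square of the convex combination in (1) gives
$$\|y_n-q\|^2\le\|z_n-q\|^2-\alpha_n\beta_n\|u_n-z_n\|^2-\gamma_n(\alpha_n-\kappa)\|Sz_n-z_n\|^2.$$
By (4) and (H3), there is therefore $c>0$ with
$$\|y_n-q\|^2\le s_n-c\Delta_n.\tag{7}$$
In particular,
$$\|x_{n+1}-q\|\le(1-(1-k)\vartheta_n)\|x_n-q\|+\vartheta_n\|hq-q\|,$$
so $\{x_n\}$ is bounded. It follows that $\|x_{n+1}-y_n\|=O(\vartheta_n)$. Hence, for some constant $R_1$,
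$$s_{n+1}\le s_n-c\Delta_n+R_1\vartheta_n,\qquad\|x_{n+1}-x_n\|^2\le R_1(\Delta_n+\vartheta_n).\tag{8}$$
The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, with $b=\vartheta_n(hq-q)$, also gives
$$s_{n+1}\le(1-(1-k)\vartheta_n)s_n+2\vartheta_n\langle hq-q,x_{n+1}-q\rangle.\tag{9}$$

Fix $\varepsilon>0$, and define
$$\sigma_n=s_n+\varepsilon\sum_{i<n}\vartheta_i,\qquad N=\{n:\sigma_{n+1}\ge\sigma_m\text{ for all }m\le n\}.$$
The set $N$ is infinite because $\sigma_n\to\infty$. For $n\in N$ and $m\le n$, (8) yields
$$c\sum_{i=m}^n\Delta_i\le s_m-s_{n+1}+R_1\sum_{i=m}^n\vartheta_i\le(\varepsilon+R_1)\sum_{i=m}^n\vartheta_i.$$
Thus $N$ is slow, and both $\Delta_n$ and $\|x_{n+1}-x_n\|$ tend to zero along $N$. By the hypothesis and Lemma 2.1, all weak cluster points of $\{x_n\}_{n\in N}$ lie in $\mathcal F$. By (3),
$$\limsup_{n\in N}\langle hq-q,x_{n+1}-q\rangle\le0.$$
For $n\in N$ we have $s_{n+1}\ge s_n-\varepsilon\vartheta_n$. Inserting this in (9) and dividing by $\vartheta_n$, we get $\limsup_{n\in N}s_n\le\varepsilon/(1-k)$. By (8), the same bound holds for $s_{n+1}$.

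Finally, given a large $m$, let $n$ be the largest element of $N$ below $m$. The definition of $N$ gives $\sigma_m\le\sigma_{n+1}$, and hence $s_m\le s_{n+1}$. Therefore $\limsup_ms_m\le\varepsilon/(1-k)$. Since $\varepsilon$ is arbitrary, $s_m\to0$. □

The step sizes of our first scheme satisfy
$$\lambda_0=1,\qquad0<\lambda_{n+1}\le\lambda_n\to0,\qquad\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\to0,\qquad\frac{\vartheta_n}{\lambda_n^4}\to0.\tag{10}$$
Then $1/\lambda_n=o(n)$, so $\sum_n\lambda_n=\infty$. For $0\le i\le n$, put
$$\pi_{i,n}=\prod_{l=i+1}^n(1-\lambda_l),\qquad\omega_{i,n}=\lambda_i\pi_{i,n}.$$
Telescoping gives
$$\sum_{l=0}^i\omega_{l,n}=\pi_{i,n},\qquad\text{and in particular}\quad\sum_{l=0}^n\omega_{l,n}=1.\tag{11}$$

**Lemma 2.6** *Assume* (10). *If $a\in\mathbb R$ and $e_n\ge0$, then*
$$\limsup_{n\to\infty}\lambda_n^{-a}\sum_{i=0}^n\pi_{i,n}e_i\le2\limsup_{n\to\infty}\frac{e_n}{\lambda_n^{a+1}}.$$

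*Proof* Let $U_n=\lambda_n^{-a}\sum_{i\le n}\pi_{i,n}e_i$. By (10), $\lambda_n/\lambda_{n-1}=1-o(\lambda_n)$. Hence, for large $n$,
$$U_n=(1-\lambda_n)\Bigl(\frac{\lambda_{n-1}}{\lambda_n}\Bigr)^aU_{n-1}+\frac{e_n}{\lambda_n^a}\le\Bigl(1-\frac{\lambda_n}2\Bigr)U_{n-1}+\lambda_n\frac{e_n}{\lambda_n^{a+1}}.$$
If $b>2\limsup_ne_n/\lambda_n^{a+1}$, then eventually $U_n-b\le(1-\lambda_n/2)(U_{n-1}-b)$. Since $\sum_n\lambda_n=\infty$, we get $\limsup_nU_n\le b$. □

## 3 Main results

Our first scheme stores one continuous affine function $\ell_n$, a running average of the cuts found so far. Its gradient is denoted by $d_n$.

**Theorem 3.1** *Assume* (H1)–(H3), (A1)–(A3) *and* (10). *Suppose that $\mathcal F=F(T)\cap F(S)\cap M(f,C)$ is nonempty and consists of endpoints of $T$. Let $x_0\in C$, $\ell_0=0$, and*
$$\begin{cases}w_n=\mathrm{Proj}_C(x_n-\lambda_nd_n),\\ \ell_{n+1}=(1-\lambda_n)\ell_n+\lambda_n\langle g_n,\cdot-v_n\rangle,\\ z_n=\mathrm{Proj}_{C_n}x_n,\quad C_n=\{z\in C:\ell_{n+1}(z)\le0\},\\ y_n=\alpha_nz_n+\beta_nu_n+\gamma_nSz_n,\\ x_{n+1}=\vartheta_nh(x_n)+(1-\vartheta_n)y_n,\end{cases}\tag{12}$$
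*where $u_n\in Tz_n$ is arbitrary and $(v_n,g_n)$ is any cut with $\|v_n-w_n\|\le\lambda_n^2$. Then the scheme is well defined, and $\{x_n\}$ converges strongly to the unique solution $q\in\mathcal F$ of* (3). *Moreover, $q\in\mathrm{Sol}(f,C)$.*

*If $f$ is pseudomonotone on $D$, then* (A3) *is automatic, one may take $v_n=w_n$, and $\mathcal F=F(T)\cap F(S)\cap\mathrm{Sol}(f,C)$.*

*Proof* By Lemma 2.3, suitable cuts exist and $M\subset C_n$ for every $n$. Condition (A3) is not used again. The same lemma gives $M\subset\mathrm{Sol}(f,C)$ and the assertions about pseudomonotone bifunctions.

By induction,
$$d_{n+1}=\sum_{i=0}^n\omega_{i,n}g_i,\qquad\|d_n\|\le1.$$
Since $x_n\in C$, it follows that
$$r_n:=\frac{\|w_n-x_n\|}{\lambda_n}\le1,\qquad\|v_n-x_n\|\le2\lambda_n.$$

We apply Lemma 2.5 with $Z=M$. It shows that $\{x_n\}$, $\{w_n\}$ and $\{v_n\}$ are bounded. Infinite subsets of slow sets are slow. It therefore suffices to take a slow set $N$ along which $x_n\rightharpoonup\bar x$, and to prove that $\bar x\in M$. All limits below are taken as $n\to\infty$ in $N$.

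*Step 1. Most of the weight lies on cuts taken near $x_n$.* Multiply (6) by $\omega_{m,n}$ and sum over $m$. By (11) and Lemma 2.6,
$$\sum_{i=0}^n\pi_{i,n}\|x_{i+1}-x_i\|^2\le R\sum_{i=0}^n\pi_{i,n}\vartheta_i=o(\lambda_n^3).$$
Lemma 2.6 also gives $\sum_{i\le n}\pi_{i,n}=O(1/\lambda_n)$. By the Cauchy–Schwarz inequality,
$$E_n:=\sum_{i<n}\pi_{i,n}\|x_{i+1}-x_i\|=o(\lambda_n).\tag{13}$$
The triangle inequality and (11) give $\sum_{l\le n}\omega_{l,n}\|x_l-x_n\|\le E_n$. Using Lemma 2.6 once more, we obtain
$$\sum_{l=0}^n\omega_{l,n}\|v_l-x_n\|\le E_n+2\sum_{l=0}^n\pi_{l,n}\lambda_l^2=O(\lambda_n)\to0.\tag{14}$$

*Step 2. The residuals $r_i$ are small on average.* For every $i\ge0$, define
$$Q_i(y)=\frac{\|y-x_i\|^2}{2\lambda_i},\qquad\psi_i=\min_C(\ell_i+Q_i),\qquad\psi_i'=\min_C(\ell_{i+1}+Q_i).$$
The first minimum is attained at $w_i$, and $\psi_0=0$. Let $y\in C$ and $t=\|y-w_i\|$. Strong convexity gives
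$$\ell_i(y)+Q_i(y)\ge\psi_i+\frac{t^2}{2\lambda_i}.$$
Expanding $Q_i$ about $w_i$, and using $r_i\le1$ and $\|v_i-w_i\|\le\lambda_i^2$, we also have
$$\langle g_i,y-v_i\rangle+Q_i(y)\ge\frac{\lambda_ir_i^2}2-\lambda_i^2-2t+\frac{t^2}{2\lambda_i}.$$
Add these inequalities with weights $1-\lambda_i$ and $\lambda_i$. Since $t^2/(2\lambda_i)-2\lambda_it\ge-2\lambda_i^3$, we get
$$\psi_i'\ge(1-\lambda_i)\psi_i+\tfrac12\lambda_i^2r_i^2-3\lambda_i^3.\tag{15}$$

Next, consider the Moreau envelope
$$\Psi(x)=\min_{y\in C}\Bigl\{\ell_{i+1}(y)+\frac{\|y-x\|^2}{2\lambda_i}\Bigr\}.$$
It is differentiable, with gradient $\lambda_i^{-1}\bigl(x-\mathrm{Proj}_C(x-\lambda_id_{i+1})\bigr)$; see [25, Chapter 12]. This gradient has norm at most $1$ on $C$, so $\Psi$ is $1$-Lipschitz there. As $\lambda_{i+1}\le\lambda_i$,
$$\psi_{i+1}\ge\Psi(x_{i+1})\ge\psi_i'-\|x_{i+1}-x_i\|.\tag{16}$$
Iterating (15) and (16) yields
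$$\psi_n'\ge\sum_{i=0}^n\pi_{i,n}\bigl(\tfrac12\lambda_i^2r_i^2-3\lambda_i^3\bigr)-E_n.$$

On the other hand, $z_n\in C$ and $\ell_{n+1}(z_n)\le0$. Thus (6) with $m=n$ gives
$$\psi_n'\le Q_n(z_n)\le\frac{R\vartheta_n}{2\lambda_n}=o(\lambda_n).$$
By Lemma 2.6, $\sum_{i\le n}\pi_{i,n}\lambda_i^3=O(\lambda_n^2)$. Together with (13), this shows that $\sum_{i\le n}\pi_{i,n}\lambda_i^2r_i^2=o(\lambda_n)$. Since $\lambda_i\ge\lambda_n$ for $i\le n$, we conclude that
$$\sum_{i=0}^n\omega_{i,n}r_i^2\to0.\tag{17}$$

*Step 3. The point $\bar x$ lies in $M$.* By (11), the indices $i\le n$ with $\pi_{i,n}\ge1/2$ carry at least half of the total weight $\sum_i\omega_{i,n}=1$. By (14) and (17), we can choose such an index $i=i(n)$ with
$$r_i\to0,\qquad\|v_i-x_n\|\to0.$$
For each fixed $l$ we have $\pi_{l,n}\to0$, so $i(n)\to\infty$. Hence $\|w_i-x_n\|\to0$, and eventually $\pi_{i-1,n}=(1-\lambda_i)\pi_{i,n}\ge1/4$. For $l<i$ it follows that
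$$\omega_{l,i-1}=\frac{\omega_{l,n}}{\pi_{i-1,n}}\le4\omega_{l,n}.$$
Therefore, by (14),
$$\eta_n:=\sum_{l<i}\omega_{l,i-1}\|v_l-x_n\|\to0.$$

Suppose that $\bar x\notin M$, and take $y\in C$ from Lemma 2.4. Applying (4) to $w_i$ gives $\langle d_i,w_i-y\rangle\le r_i\|w_i-y\|$. Consequently,
$$\sum_{l<i}\omega_{l,i-1}\langle g_l,v_l-y\rangle\le r_i\|w_i-y\|+\|w_i-x_n\|+\eta_n\to0.$$
The weights in this sum add up to $1$, and the inner products are uniformly bounded. The indices with $\|v_l-x_n\|>\sqrt{\eta_n}$ have total weight at most $\sqrt{\eta_n}$. Among the remaining indices, let $l(n)$ minimize $\langle g_l,v_l-y\rangle$. Then
$$v_{l(n)}\rightharpoonup\bar x,\qquad\limsup\,\langle g_{l(n)},v_{l(n)}-y\rangle\le0.$$
This contradicts Lemma 2.4. Hence $\bar x\in M$, and Lemma 2.5 completes the proof. □

**Remark 3.2** One admissible choice is $\vartheta_n=1/(n+2)$ and $\lambda_n=(n+1)^{-1/5}$. In fact, (10) can be met for every sequence satisfying (H2), by taking $\lambda_0=1$ and
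$$\frac1{\lambda_n}=\min\Bigl\{\frac1{\lambda_{n-1}}+\frac1n,\ \Bigl(\sup_{i\ge n}\vartheta_i\Bigr)^{-1/5}\Bigr\}.$$
No constant associated with $f$ has to be known. The scheme uses $f$ only through the sets $\{y:f(v,y)\le0\}$.

The same argument handles several equilibrium problems.

**Corollary 3.3** *Assume* (H1)–(H3) *and* (10), *and let each of $f_1,\dots,f_m$ satisfy* (A1)–(A3). *Suppose that $\mathcal F=F(T)\cap F(S)\cap\bigcap_jM(f_j,C)$ is nonempty and consists of endpoints of $T$. For each $j$, update an affine function $\ell_n^j$ by the first two lines of* (12), *using cuts for $f_j$, and take*
$$C_n=\{z\in C:\ell_{n+1}^j(z)\le0,\ 1\le j\le m\}.$$
*Then $\{x_n\}$ converges strongly to the solution $q\in\mathcal F$ of* (3).

*Proof* Apply Lemma 2.5 with $Z=\bigcap_jM(f_j,C)$. Apart from (6), Steps 1–3 use only that $z_n\in C$ and $\ell_{n+1}(z_n)\le0$. They therefore apply to each $f_j$. □

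We now turn to bifunctions defined only on $C\times C$, where $C$ may have empty interior. In place of convexity we use the following condition.

(U) Each $f(x,\cdot)$ is quasiconvex and lower semicontinuous. For every bounded $B\subset C$ and every $\delta>0$, there is $\mu>0$ such that
$$x,y\in B,\quad f(x,y)\le-\delta\quad\Longrightarrow\quad f(x,x+t(y-x))\le-\mu t\quad(0\le t\le1).$$

If each $f(x,\cdot)$ is convex and lower semicontinuous, then (U) holds with $\mu=\delta$. It also holds for the quotient of such a bifunction by a function that is continuous and affine in $y$ and lies between two positive constants on each bounded set.

**Theorem 3.4** *Assume* (H1)–(H3). *Let $f:C\times C\to\mathbb R$ be of Lipschitz type and satisfy* (U). *Let $f$ be monotone, or pseudomonotone with each $f(\cdot,y)$ sequentially weakly upper semicontinuous. Suppose that $\mathcal F=F(T)\cap F(S)\cap\mathrm{Sol}(f,C)$ is nonempty and consists of endpoints of $T$.*

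*Let $0<a\le\lambda_n\le b$, where $2b(c_1+c_2)<1$; if each $f(x,\cdot)$ is convex, $b(c_1+c_2)<1$ suffices. Let $\{x_n\}$ be generated by* (1) *with*
$$\begin{cases}w_n\in\arg\min\{\lambda_nf(x_n,w)+\frac12\|w-x_n\|^2:w\in C\},\\ z_n=\mathrm{Proj}_{C_n}x_n,\quad C_n=\{z\in C:f(w_n,z)\le0\}.\end{cases}\tag{18}$$
*Then the scheme is well defined, and $\{x_n\}$ converges strongly to the unique solution $q\in\mathcal F$ of* (3).

*Proof* Fix $x\in C$ and $\lambda\in[a,b]$. The objective in the first line of (18) is weakly lower semicontinuous. For $p\in\mathcal F$, the Lipschitz-type condition gives
$$f(x,y)\ge-f(p,x)-c_1\|p-x\|^2-c_2\|x-y\|^2.$$
Thus the objective is coercive when $2\lambda c_2<1$. In the convex case it is strongly convex. In either case it has a minimizer $w$. Let $z$ be the projection of $x$ onto the closed convex set $\{y\in C:f(w,y)\le0\}$, which contains $w$.

Minimality of $w$ and the Lipschitz-type condition give, for all $y\in C$,
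$$(1-2\lambda c_1)\|x-w\|^2\le2\lambda f(w,y)+2\lambda c_2\|y-w\|^2+\|y-x\|^2.\tag{19}$$
Take $y=z$. Since $\|z-w\|\le\|x-w\|$, we obtain
$$(1-2\lambda(c_1+c_2))\|x-w\|^2\le\|x-z\|^2.$$
In the convex case, strong convexity adds $\|y-w\|^2$ to the left side of (19). Using $\|z-w\|^2\ge(\|x-w\|-\|x-z\|)^2$, we then obtain
$$(1-\lambda(c_1+c_2))\|x-w\|\le\|x-z\|.$$
In both cases there is a constant $R_2$, independent of $x$ and $\lambda$, with
$$\|x-w\|\le R_2\|x-z\|.\tag{20}$$

Now let $\{x^j\}$ be any bounded sequence in $C$, and let $w^j,z^j$ be corresponding points for step sizes in $[a,b]$. We claim that
$$\|x^j-z^j\|\to0\quad\Longrightarrow\quad\liminf_jf(w^j,y)\ge0\quad\forall y\in C.\tag{21}$$
By (20), $\|x^j-w^j\|\to0$. Suppose that $f(w^j,y)\le-\delta<0$ along a subsequence. Apply (19) at $w^j+t(y-w^j)$, use (U), and pass to the limit. This gives
$$2a\mu t\le(2bc_2+1)\,t^2\sup_j\|y-w^j\|^2\qquad(0<t\le1),$$
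which fails for small $t$. This proves (21).

If $x\in M$, then $z=x$, and $w=x$ by (20). Applying (21) to a constant sequence shows that $x\in\mathrm{Sol}(f,C)$. By pseudomonotonicity, $\mathrm{Sol}(f,C)=M$. This set is closed, convex and contained in every $C_n$.

Finally, let $x_n\rightharpoonup\bar x$ along a slow set. Along it, $\|x_n-z_n\|\to0$ and $w_n\rightharpoonup\bar x$. If $f$ is monotone, weak lower semicontinuity and (21) give
$$f(y,\bar x)\le\liminf f(y,w_n)\le0\quad\forall y\in C.$$
In the other case, $f(\bar x,y)\ge\limsup f(w_n,y)\ge0$ for all $y\in C$. Thus $\bar x\in M$, and Lemma 2.5 applies with $Z=M$. □

Theorem 3.4 admits all the data and parameters of Theorem 1.2. The next example shows that the second line of (2) cannot be retained, even for a monotone linear-fractional bifunction and arbitrarily small constant steps.

**Example 3.5** Regard $H=\mathbb C\times\mathbb R$ as a real Hilbert space, and put
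$$C=\{(\xi,s):|\xi|\le2,\ s\ge1\},\qquad\phi(\xi,s)=\xi/s,\qquad f(x,y)=\langle\mathrm i\phi(x),\phi(y)\rangle.$$
Then $f(x,y)=-f(y,x)$, and $f$ satisfies (U) and, with $D=C$, (A1)–(A3). Since $\phi$ is $\sqrt5$-Lipschitz and
$$f(x,z)-f(x,y)-f(y,z)=\langle\mathrm i(\phi(x)-\phi(y)),\phi(z)-\phi(y)\rangle,$$
the Lipschitz-type condition holds with $c_1=c_2=5/2$.

Take $x=(1,2)$ and any sufficiently small $\lambda>0$. The first and second derivatives of $f$ are bounded on $C\times C$. Hence the programs in (2) have unique solutions $w=(\xi,s)$ and $z=(\xi',s')$ within $O(\lambda)$ of $x$. These are interior points, so
$$\xi=1-\frac{\mathrm i\lambda}{2s},\qquad\xi'=1-\frac{\mathrm i\lambda\xi}{ss'},\qquad s'-2=\frac{\lambda\langle\mathrm i\xi,\xi'\rangle}{ss'^2}=\varepsilon(s'-2|\xi|^2),$$
where $\varepsilon=\lambda^2/(2s^2s'^3)\in(0,1)$. Thus $(1-\varepsilon)(s'-2)=2\varepsilon(1-|\xi|^2)<0$.

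The point $z^*=3x-2z$ therefore lies in $C$ and has a larger last coordinate than $z$. For $p=(0,t)$ with $t$ large, we have $\|z^*-p\|<\|z-p\|$ and $p\in\mathrm{Sol}(f,C)$. The mapping
$$Sy=\mathrm{Proj}_C\Bigl(p+\frac{\langle y-p,z-p\rangle}{\|z-p\|^2}(z^*-p)\Bigr)$$
is a contraction with $Sp=p$ and $Sz=z^*$. Let $T$ be the identity, $h\equiv x$, $x_0=x$, $\lambda_n=\lambda$ and $\alpha_n=\beta_n=\gamma_n=1/3$. Then (1)–(2) gives $x_n=x$ for all $n$, although $\mathcal F=\{p\}$.

**Example 3.6** Semistrictness cannot be dropped from Theorem 3.1. On $C=D=[-1,1]$, let
$$\Phi(x)=x+\tfrac12(x^2-1),\qquad f(x,y)=\min\{0,\ |y-\Phi(x)|-|x-\Phi(x)|\}.$$
This bifunction is continuous, monotone and quasiconvex in $y$. Here $M=C$, whereas $\mathrm{Sol}(f,C)=\{-1,1\}$. For $h=0$, inequality (3) over $M$ selects the non-solution $0$, and over $\mathrm{Sol}(f,C)$ it has no solution.

**Example 3.7** Compact values cannot be replaced by closed bounded values in Theorems 1.2, 3.1 and 3.4. Let $C=H$ have orthonormal basis $e_0,e_1,\dots$, and take $f=0$, $S=I$ and $h\equiv e_0$. Then $z_n=x_n$ in all three schemes.

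Split the indices into consecutive finite intervals $V_1,V_2,\dots$ with $1\le\sum_{n\in V_j}\vartheta_n\le2$. Put $\varepsilon_j=1/(1+|V_j|)$ and $a_j=(e_0+e_j)/\sqrt2$, and let $Tx$ be the closure of
$$\{(1-\varepsilon_j)\langle x,a_j\rangle a_j:j\ge1\}.$$
Then $T$ is nonexpansive and $T0=\{0\}$. For $x\ne0$, the displayed points have norms less than $\|x\|$, and the upper limit of these norms is at most $\|x\|/\sqrt2$. Hence $\mathcal F=\{0\}$.

Select the $j$th point whenever $n\in V_j$. Then
$$\langle x_{n+1}-x_n,a_j\rangle\ge\vartheta_n/\sqrt2-(\vartheta_n+\varepsilon_j)\|x_n\|.$$
Summing over $V_j$ gives $1/\sqrt2\le5\sup_{n\ge\min V_j}\|x_n\|$ for every $j$. Thus $x_n\not\to0$.

## 4 Application to variational inequalities

Let $D\supset C$ be convex with $C\cap\operatorname{int}D\ne\emptyset$, let $A:D\to H$, and put $f(x,y)=\langle Ax,y-x\rangle$. Then $\mathrm{Sol}(f,C)$ is the solution set $VI(A,C)$ of the variational inequality for $A$, and
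$$M=\{p\in C:\langle Ay,y-p\rangle\ge0\ \ \forall y\in C\}.$$
We call $A$ quasimonotone or pseudomonotone when $f$ has that property.

**Theorem 4.1** *Assume* (H1)–(H3) *and* (10). *With $D$ as above, let $A:D\to H$ be quasimonotone and continuous from the norm topology to the weak topology. Suppose that its zeros in $C\setminus M$ form a set with empty interior relative to $C$. Suppose also that $\mathcal F=F(T)\cap F(S)\cap M$ is nonempty and consists of endpoints of $T$. Let $d_0=0$, $b_0=0$, and let $\{x_n\}$ be generated by* (1) *with*
$$\begin{cases}w_n=\mathrm{Proj}_C(x_n-\lambda_nd_n),\\ d_{n+1}=(1-\lambda_n)d_n+\lambda_ng_n,\\ b_{n+1}=(1-\lambda_n)b_n+\lambda_n\langle g_n,v_n\rangle,\\ z_n=\mathrm{Proj}_{C_n}x_n,\quad C_n=\{z\in C:\langle d_{n+1},z\rangle\le b_{n+1}\}.\end{cases}\tag{22}$$
*Here $v_n\in C$ is chosen so that $\|v_n-w_n\|\le\lambda_n^2$ and either $Av_n\ne0$ or $v_n\in M$. We put $g_n=Av_n/\|Av_n\|$ if $Av_n\ne0$, and $g_n=0$ otherwise. Then $\{x_n\}$ converges strongly to the solution $q\in\mathcal F$ of* (3), *and $q\in VI(A,C)$.*

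*If $A$ is pseudomonotone on $D$, then $M=VI(A,C)$, the assumption on the zeros is automatic, and one may take $v_n=w_n$.*

*Proof* Weakly convergent sequences are bounded, so $f$ is separately norm continuous. It is affine in its second variable. Hence (A1) and (A2) hold. The assumption on the zeros makes the choice of $v_n$ possible, and each $(v_n,g_n)$ is a cut. Scheme (22) is (12) with $\ell_n=\langle d_n,\cdot\rangle-b_n$. The proof of Theorem 3.1 now applies, since it uses (A3) only to obtain cuts. □

The theorem applies, for instance, to
$$Ax=\varphi(x)x,\qquad\varphi(x)=\inf_{j\ge1}\bigl(\|x-e_0-e_j\|+1/j\bigr),$$
where $\{e_j\}$ is orthonormal. The function $\varphi$ is continuous and positive, so $A$ is pseudomonotone. However, $e_0+e_j\rightharpoonup e_0$ and $A(e_0+e_j)\to0$, while $Ae_0\ne0$. Thus $A$ is not sequentially weakly continuous, and $\|A(\cdot)\|$ is not weakly lower semicontinuous.

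Without fixed point constraints, no assumption on the zeros is needed.

**Corollary 4.2** *With $D$ as above, let $A:D\to H$ be quasimonotone and norm-to-weak continuous, with $M\ne\emptyset$. Let $h:C\to C$ be a contraction, and assume* (H2) *and* (10). *Run* (22) *with $v_n=w_n$ and $x_{n+1}=\vartheta_nh(x_n)+(1-\vartheta_n)z_n$, stopping if $Aw_n=0$. Then either the scheme stops at a point $w_n\in VI(A,C)$, or $\{x_n\}$ converges strongly to the point $q=\mathrm{Proj}_Mh(q)\in VI(A,C)$.*

*Proof* A zero of $A$ in $C$ solves the variational inequality. If the scheme never stops, every $(w_n,g_n)$ is a cut, and the proof of Theorem 3.1 applies with $T$ and $S$ equal to the identity. □
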